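# Quantized control of analytic nonlinear systems: global practical stabilization through almost every fixed quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Global control from quantized states is studied for disturbance-free real-analytic systems whose unknown parameters lie in a known compact set. No triangular structure, growth bound, forward completeness or robustness to measurement errors is assumed. Firstly, if full information permits global ultimate boundedness, then so do samples of almost every fixed componentwise quantizer of unbounded range, however coarse. The controller is randomized and succeeds with probability one from every initial state. It knows the thresholds and selects its own sampling periods, for which no uniform lower bound is claimed. Secondly, explicit ultimate bounds and high-probability overshoot bounds are given. For asymptotically controllable systems, randomly perturbed logarithmic quantizers of any density yield almost sure convergence to the origin. Thirdly, counterexamples show that the result fails for smooth systems, for exactly uniform thresholds, and for deterministic controllers.

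## I. Introduction

Global results on control with quantized states usually rest on a special form of the plant. Adaptive backstepping was developed under a global Lipschitz condition in [2]. Liu, Huang, Wen, Zhou and Huang [1] dispense with that condition for strict-feedback systems with known bounding functions, and also prescribe the output transient. Strict-feedback systems with measurement errors or quantized states were treated earlier in [3], [4], and homogeneous systems are treated in [5]. These results leave open whether any structure is needed.

For general nonlinear systems, the standard hypothesis is input-to-state stability with respect to measurement errors [6]. A globally stabilizable system need not admit a static feedback with this property [7]. Without it, semiglobal results are available if the measurement error is small enough [8], or if the quantizer is replaced by a dynamic encoder [9]. Neither approach covers a fixed coarse sensor and arbitrary initial states.

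A quantizer supplies more than an approximate state, since the times at which its output switches also carry information. Quantized records and level crossings were exploited for linear systems in [10], [11], and a sampling theory for static thresholds appears in [12]. For nonlinear systems we borrow three ideas: Sussmann's universal inputs [13], the dimension counts of Aeyels [14] and Sontag [15], and the rejection of candidates that contradict the data [16].

Three difficulties remain. The state may produce no crossings, so it cannot in general be identified. A wrong input may cause finite escape. Finally, a sampled sensor gives only approximate crossing times. Our starting point is that a coordinate cannot run away without crossing thresholds. After a fixed number of crossings, its response to every future input is determined, even if the rest of the state is not.

The contributions are as follows. To our knowledge, the first has not previously been obtained without structural or robustness assumptions.

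1) For analytic plants with parameters in a compact set, and for almost every fixed quantizer of unbounded range, randomized sampled-data control achieves global ultimate boundedness exactly when open-loop control with full information does.

2) The ultimate bound, and an overshoot bound valid with prescribed probability, are explicit in the full-information bounds, the mesh and the dimensions. The sampling periods and settling times are not explicit.

3) Analyticity, generic thresholds and randomization are each indispensable. In particular, one analytic family cannot be kept bounded through the uniform quantizer, but can be after an arbitrarily small random displacement of its thresholds.

The model class is not comparable with that of [1]. We allow arbitrary structure, whereas [1] allows nonparametric uncertainty.

## II. Global control with quantized states

### A. Problem statement and preliminaries

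Consider the system

$$\dot x=f(x,\theta,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \theta\in\Theta\subset\mathbb R^p, \tag{1}$$

where $\theta$ is constant and unknown, and $p=0$ is allowed. Inputs are measurable and locally bounded. Put

$$z=(x,\theta),\qquad d=n+p,\qquad N=2d+1.$$

We write $|x|=(|x_1|,\dots,|x_n|)$. Inequalities, maxima $\vee$ and upper limits of vectors are componentwise. A scalar added to a vector is added to each component. Powers of maps denote composition.

*Assumption 1*: The map $f$ is known and real analytic on $\mathbb R^{n+p+m}$. The set $\Theta$ is known and compact.

*Assumption 2*: There are a known vector $r\ge0$ and a known order-preserving map $\sigma:(0,\infty)^n\to(0,\infty)^n$ with the following property. Whenever $|x(0)|\le s$ and $\theta\in\Theta$, some input gives a solution on $[0,\infty)$ with

$$|x(t)|\le\sigma(s)\ \ (t\ge0),\qquad \limsup_{t\to\infty}|x(t)|\le r. \tag{2}$$

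This input may depend on $x(0)$ and $\theta$. Note that $\sigma(s)\ge s$. We call (1) *asymptotically controllable* if $r=0$ and $\sigma(s)\to0$ as $s\to0$.

*Remark 1*: Assumption 2 holds if every $(x(0),\theta)$ can be steered into one fixed bounded open box at some time $T\ge1$. By continuous dependence and compactness, finitely many inputs then suffice for each bounded set of initial states. Repeating the steering gives (2) for suitable $\sigma$ and $r$.

*Assumption 3*: Each coordinate has a known, fixed set of thresholds $C_i\subset\mathbb R$. This set is unbounded above and below, and has no accumulation point except possibly $0$. A sample $q(x)$ reveals only which of the inequalities $x_i\ge c$, $c\in C_i$, hold.

A *cell* is a maximal interval on which these comparisons are constant. Fix nondecreasing functions $\kappa_i$ such that

$$C_i\cap(s,\kappa_i(s)]\ne\emptyset,\qquad C_i\cap[-\kappa_i(s),-s)\ne\emptyset\qquad(s>0). \tag{3}$$

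The *mesh* is the map $\kappa(s)=(\kappa_1(s_1),\dots,\kappa_n(s_n))$. It satisfies $\kappa(s)>s$.

A *controller* takes its first sample at time $0$. After each sample it selects the next sampling time and a bounded input to be applied until then. These choices are measurable functions of the samples so far and of a random seed. The controller is *deterministic* if it ignores the seed.

***Global quantized control (GQC) problem***: Given $\varepsilon\in(0,1)$, find a controller, an order-preserving map $\hat\sigma$ and a vector $\hat r$ such that, whenever $|x(0)|\le s$ and $\theta\in\Theta$:

- the closed loop is defined on $[0,\infty)$;
- $|x(t)|\le\hat\sigma(s)$ for all $t$, with probability at least $1-\varepsilon$;
- $\limsup_{t\to\infty}|x(t)|\le\hat r$ with probability one.

Below, all *polynomial inputs* have rational coefficients. The *prefix* of length $k$ of such an input is the list of its coefficients of $1,t,\dots,t^{k-1}$.

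*Lemma 1*: Fix a prefix, and finitely many solutions of (1) on $[0,T]$ under a common input $v$. Some polynomial input with this prefix reproduces all these solutions, from the same initial data, to any given uniform accuracy.

*Proof*: Let $P$ be the polynomial of degree less than $k$ defined by the prefix. Approximate $v$ in $L^1$ by uniformly bounded continuous functions $v_j$ that equal $P$ near $0$. The functions $(v_j-P)/t^k$ are continuous, so rational polynomials $P_j$ approximate them uniformly. We obtain uniformly bounded inputs $P+t^kP_j$ converging to $v$ in $L^1$. Gronwall's inequality on a compact neighborhood of the solutions gives the claim. ∎

*Definition 1*: Write $z\sim_i z'$ if, under every input, the solutions from $z$ and $z'$ have the same $i$th coordinate for as long as both exist.

The next lemma is a compact-set form of Sussmann's theorem [13]. We use Frisch's theorem [17] that the ring of germs of real-analytic functions along a compact box is Noetherian.

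*Lemma 2*: For every compact box $K\subset\mathbb R^d$ there is a prefix with the following property. Let $z,z'\in K$, and apply any polynomial input with this prefix. If $x_i(t)=x_i'(t)$ for all small $t\ge0$, then $z\sim_i z'$.

*Proof*: Fix $i$ and a prefix of length $k$. For $0\le j\le k$, the $j$th derivative of $x_i-x_i'$ at $t=0$ is an analytic function $\Delta_j(z,z')$ on $\mathbb R^{2d}$ determined by the prefix.

Suppose that $\Delta_0,\dots,\Delta_k$ vanish at a pair in $K\times K$ with $z\not\sim_i z'$. By Lemma 1, some polynomial input with this prefix separates their $i$th coordinates. The solutions are analytic in time, so $\Delta_j(z,z')\ne0$ for this input and some $j>k$. Extend the prefix to the first $j$ coefficients of this input. The ideal generated by the associated functions then grows strictly.

By Frisch's theorem, this can happen only finitely often. The final prefix, and every extension of it, has the required property for $i$. Treat $i=1,\dots,n$ in turn. ∎

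Call an input *admissible* if it is a finite concatenation of polynomial inputs with positive rational durations, each run in its own local time. There are countably many admissible inputs.

*Lemma 3*: There is a Lebesgue-null Borel set $E\subset\mathbb R^N$, depending only on $f$, with the following property. Let two solutions of (1), with possibly different parameters, exist throughout a common admissible input. Suppose that

$$x_i(t_j)=x_i'(t_j)=c_j\quad(j=1,\dots,N),\qquad (c_1,\dots,c_N)\notin E.$$

Then $x_i\equiv x_i'$ on some piece of the input.

*Proof*: Fix the input and $i$. The initial pairs $\zeta=(z,z')$ whose solutions exist throughout the input form an open set $\Omega\subset\mathbb R^{2d}$.

Consider one piece, with closed time interval $J$. Continuing its polynomial slightly beyond $J$ makes both solutions analytic in $(t,\zeta)$ near $J\times\Omega$. Put $\Delta=x_i-x_i'$. If $\Delta(\cdot,\zeta)\not\equiv0$ on $J$, each of its zeros in $J$ has a finite order $k\ge1$. At such a zero,

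$$\partial_t^{k-1}\Delta=0,\qquad \partial_t^k\Delta\ne0. \tag{4}$$

By the implicit function theorem and second countability, the sets (4) are covered by countably many smooth graphs $t=\tau_\alpha(\zeta)$ over open subsets of $\mathbb R^{2d}$. Collect these graphs over all pieces and put $g_\alpha(\zeta)=x_i(\tau_\alpha(\zeta))$.

If $\Delta(\cdot,\zeta)$ vanishes identically on no piece, then $(c_1,\dots,c_N)$ lies in the image of one of the maps $(g_{\alpha_1},\dots,g_{\alpha_N})$. Each image is $\sigma$-compact, and is null because $2d<N$. Let $E$ be the union of these images over all indices, coordinates and admissible inputs. ∎

*Definition 2 (Generic quantizer)*: A quantizer is *generic* if no $N$ distinct thresholds of one coordinate form a vector in $E$.

*Remark 2*: Thresholds drawn independently from distributions with densities are generic with probability one. This is the meaning of "almost every" here. For example, let $\xi_{ik}$ and $\xi_{ik}^\pm$ be independent and uniform on $[-\lambda,\lambda]$, with $0<\lambda<1/2$.

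- The *perturbed uniform quantizer* has thresholds $(k+\frac12+\xi_{ik})l_0$, $k\in\mathbb Z$. Its mesh is $\kappa(s)=s+\delta$, where $\delta=(1+2\lambda)l_0$. It has bounded quantization error, as required in [1].
- The *perturbed logarithmic quantizer* has thresholds $\pm\varrho^{\,k+\xi_{ik}^\pm}$, $k\in\mathbb Z$, with any $\varrho>1$. Its mesh is $\kappa(s)=\varrho^2s$.

The thresholds are drawn once and never move.

### B. Controller design

Let Assumptions 1–3 hold and let the quantizer be generic. The controller works in rounds. A round has three parameters: a known bound $R$ on its initial state, a target vector $a$ with $r<a\le R$, and a failure probability $\varepsilon'$. Time is measured from the start of the round.

*1) Comparators.* By (3), we can select $N$ thresholds of coordinate $i$ in $(R_i,\kappa_i^N(R_i)]$ and $N$ in $[-\kappa_i^N(R_i),-R_i)$. Call these its two *fences*. Also select thresholds $c_i^+\in(a_i,\kappa_i(a_i)]$ and $c_i^-\in[-\kappa_i(a_i),-a_i)$. The *target test* is

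$$c_i^-\le x_i<c_i^+,\qquad i=1,\dots,n. \tag{5}$$

It holds when $|x|\le a$, and it implies $|x|\le\kappa(a)$. Within the round, a sample consists only of these at most $2N+2$ comparisons per coordinate.

*2) Bounds.* Define

$$B_0=\kappa^{N+1}(R),\qquad B_{\ell+1}=\kappa(\sigma(B_\ell))\ \ (0\le\ell\le n),\qquad B=B_{n+1}. \tag{6}$$

Choose a scalar $\eta>0$ such that

$$\kappa^N(R)+\eta\le B_0,\qquad \sigma(B_\ell)+2\eta\le B_{\ell+1}\ \ (0\le\ell\le n). \tag{7}$$

*3) Input libraries.* Take the prefix of Lemma 2 for a box $K$ containing $\{|x|\le B\}\times\Theta$. Let $v$ be a polynomial input with this prefix and an integer duration $T_v\ge1$. We say that $v$ *serves $z$ at level $\ell$* if the solution from $z$ exists on $[0,T_v]$ and satisfies

$$|x(t)|<\sigma(B_\ell)+\eta\ \ (0\le t\le T_v),\qquad |x(T_v)|<a. \tag{8}$$

By Assumption 2 and Lemma 1, each point of $\{|x|\le B_\ell\}\times\Theta$ is served by some input. The set served by one input is open, so a finite library $\mathcal U_\ell$ serves all these points. Fix such libraries for $0\le\ell\le n$, depending only on $(R,a)$. Let $M$ be their largest cardinality.

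*4) Clocks.* Choose $h$, the reciprocal of a positive integer, such that $h|f(x,\theta,u)|\le\eta$ for $|x|\le B$, $\theta\in\Theta$ and all values $u$ of library inputs. Multiples of $h$ are called *ticks*. Choose $L=(n+1)L'$, with $L'$ a positive integer, such that

$$(n+1)(1-1/M)^{L'}\le\varepsilon'. \tag{9}$$

Let $\mathcal W$ be the set of concatenations of at most $L$ library inputs, each run for a positive multiple of $h$ not exceeding its duration. This set is finite and its members are admissible. The sampling period is $h/\nu$, with $\nu$ supplied by the next lemma.

*Lemma 4*: There is a positive integer $\nu$ with the following property. Let $u\in\mathcal W$, let its last piece begin at $\tau$, and let $t$ belong to that piece. Suppose that two solutions under $u$, with parameters in $\Theta$, satisfy:

- $|x|\le B$ and $|x'|\le B$ on $[0,t]$;
- their samples agree at all multiples of $h/\nu$ in $[0,\tau]$;
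- each comparison in one fence of coordinate $i$ takes both values among these samples.

Then $|x_i(t)-x_i'(t)|<\eta$.

*Proof*: Otherwise there is a counterexample for every $\nu$, with initial data $z_\nu,z_\nu'$ and time $t_\nu$. Along a subsequence, the input, $\tau$, $i$ and the fence are fixed, while $z_\nu\to z$, $z_\nu'\to z'$ and $t_\nu\to t^*$.

By continuous dependence, the solutions from $z$ and $z'$ are bounded by $B$ before $t^*$ for as long as they exist. Hence they exist through $t^*$, and slightly beyond it if the input continues. The approximating solutions converge uniformly there, so

$$|x_i(t^*)-x_i'(t^*)|\ge\eta. \tag{10}$$

Let $c$ be a threshold in the fence. Its comparison changes between two consecutive samples. Both $i$th coordinates therefore take the value $c$ within one interval of length $h/\nu$. In the limit, $x_i=x_i'=c$ at some time in $[0,\tau]$.

This holds for $N$ distinct thresholds. By genericity and Lemma 3, $x_i\equiv x_i'$ on some piece contained in $[0,\tau]$. At the beginning of that piece both extended states lie in $K$, so Lemma 2 shows that they are related by $\sim_i$. Their $i$th coordinates agree from then on, contradicting (10). ∎

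*5) Trials.* Initially no coordinate is marked. Coordinate $i$ becomes *marked*, for the rest of the round, at the first tick at which all comparisons in one of its fences differ from their initial values. If it is still unmarked at a tick, then at that tick

$$|x_i|\le\kappa_i^N(R_i). \tag{11}$$

Suppose a trial begins at time $\tau$ with $\ell$ marked coordinates. A *candidate* is a solution $x'$ on $[0,\tau]$ under the input already applied, with some parameter $\theta'\in\Theta$, that satisfies $|x'|\le B$ and reproduces all samples. An input in $\mathcal U_\ell$ is *eligible* if it serves $(x'(\tau),\theta')$ at level $\ell$ for some candidate. The control law is:

> Choose an eligible input uniformly at random and apply it. If a new coordinate becomes marked, even at the final tick, interrupt the trial. Otherwise apply test (5) when the input ends. The round *succeeds* as soon as this test holds, and *fails* after $L$ trials without success.

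Eligibility depends on finitely many bits and previous choices. A round is thus a finite randomized decision tree.

*6) Successive rounds.* Fix $\varepsilon\in(0,1)$ and vectors $r_0\ge r_1\ge\cdots$ with $r_k>r$. Let $R_{0,i}$ be the supremum of $|\xi|\vee r_{0,i}$ over all $\xi$ in the cell of $x_i(0)$. The first sample determines $R_0$, and (3) gives

$$|x(0)|\vee r_0\le R_0\le\kappa(|x(0)|\vee r_0). \tag{12}$$

Round $k\ge0$ uses the parameters $(R_k,r_k,2^{-k-1}\varepsilon)$. If it succeeds, put $R_{k+1}=\kappa(r_k)$. If it fails, let $R_{k+1}$ be its bound $B$.

### C. Main results

***Theorem 1***: Let Assumptions 1–3 hold and let the quantizer be generic. Put

$$\gamma=(\kappa\circ\sigma)^{n+1}\circ\kappa^{N+2}. \tag{13}$$

For every $x(0)\in\mathbb R^n$ and $\theta\in\Theta$, the controller of Section II-B has the following properties.

1). The solution exists on $[0,\infty)$, and each bounded time interval contains finitely many samples.

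2). With probability at least $1-\varepsilon$,

$$|x(t)|\le\gamma(|x(0)|\vee r_0)\ \ (t\ge0),\qquad |x(t)|\le\gamma(r_k)\ \ (t\ge T_k,\ k\ge0). \tag{14}$$

The times $T_k$ are finite and deterministic. They can be chosen uniformly for $\theta\in\Theta$ and $x(0)$ in a bounded set.

3). With probability one, $\limsup_{t\to\infty}|x(t)|\le\inf_k\gamma(r_k)$. If the sequence $r_k$ is constant, the input is also bounded with probability one.

*Proof*: Steps 1 and 2 concern a single round that starts with $|x|\le R$.

Step 1: We prove by induction that a trial beginning at $\tau$ with $\ell$ marked coordinates satisfies

$$|x(\tau)|\le B_\ell,\qquad |x|\le B\ \text{ on }[0,\tau]. \tag{15}$$

This is true for the first trial. If (15) holds, the true solution is a candidate and some member of $\mathcal U_\ell$ serves its current state. Hence eligible inputs exist. Let $v$ be the one chosen. Let $x'$ be a candidate that makes $v$ eligible, continued under $v$. By (7) and (8), it remains bounded by $B$.

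Suppose that during the trial there is a first time $t>\tau$ at which $|x_i(t)|=B_{\ell+1,i}$ for some $i$. Then $|x|\le B$ on $[0,t]$.

If $i$ was unmarked at $\tau$, it was still unmarked at the last tick strictly before $t$. By (11) and the choice of $h$,

$$|x_i(t)|\le\kappa_i^N(R_i)+\eta\le B_{0,i}<B_{\ell+1,i}.$$

If $i$ was marked at $\tau$, Lemma 4 applies to $x$ and $x'$ and gives

$$|x_i(t)|<|x_i'(t)|+\eta<\sigma_i(B_\ell)+2\eta\le B_{\ell+1,i}.$$

Both cases contradict the choice of $t$. The solution therefore exists throughout the trial, with $|x|<B_{\ell+1}$.

If the trial is interrupted, the level increases and (15) holds for the next trial. Otherwise, at its end, the unmarked coordinates satisfy (11). The marked ones satisfy $|x_i|<a_i+\eta$, by Lemma 4 and (8). Thus $|x|\le B_0\le B_\ell$, and (15) again holds. Consequently $|x|\le B$ throughout the round, whatever choices are made.

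Step 2: Call a trial *good* if its input serves the true state at the current level. By Step 1, each trial is good with conditional probability at least $1/M$ given the past. A good trial is either interrupted or passes (5).

Each interruption marks a new coordinate, so there are at most $n$ interruptions. A failed round therefore contains at most $n$ good trials. Divide its $L$ trials into $n+1$ consecutive groups of length $L'$. One group contains no good trial. By (9), the probability of failure is at most $\varepsilon'$.

Step 3: By (12), test (5) and Step 1, round $k$ starts with $|x|\le R_k$, and $r_k\le R_k$. Since $L\ge n+1$, each round contains an uninterrupted trial and lasts at least one time unit. It uses finitely many samples. This proves 1).

With probability at least $1-\sum_k2^{-k-1}\varepsilon=1-\varepsilon$, every round succeeds. By (6) and (12), the bound $B$ of round $0$ is at most $\gamma(|x(0)|\vee r_0)$. After a successful round $k$, the next round has $B=\gamma(r_k)$. This gives (14), where $T_k$ is the sum of the maximal durations of rounds $0,\dots,k$ when all succeed. On a bounded set of initial states $R_0$ takes finitely many values, so $T_k$ can be chosen uniformly. This proves 2).

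By the Borel–Cantelli lemma, almost surely only finitely many rounds fail. This gives the ultimate bound in 3). If $r_k$ is constant, all sufficiently late rounds then use the same finite libraries, so the input is bounded. ∎

***Corollary 1***: Let Assumptions 1 and 3 hold, with a generic quantizer.

1). The GQC problem is solvable if and only if Assumption 2 holds.

2). Suppose (1) is asymptotically controllable. For the mesh $\kappa(s)=s+\delta$, there is a global almost sure ultimate bound that tends to $0$ with $\delta$. For the mesh $\kappa(s)=\varrho^2s$, with any $\varrho>1$, one controller gives $x(t)\to0$ almost surely for every $x(0)$ and $\theta$.

*Proof*: Sufficiency in 1) is Theorem 1. Conversely, a controller solving the problem produces, with positive probability, an input satisfying (2) with $\hat\sigma$ and $\hat r$. For 2), take $r_k=(\delta,\dots,\delta)$ in the first case and $r_k\downarrow0$ in the second, and use (13). ∎

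*Remark 3*: The bounds are componentwise, so output specifications carry over. If $\sigma_1(s)=s_1+\eta_1$ and $\kappa_1(s)=s+\delta_1$, then

$$\gamma_1(s)=s_1+(N+n+3)\delta_1+(n+1)\eta_1.$$

This output bound is independent of the other quantizers and of the growth of $f$. Unlike in [1], the convergence rate is not prescribed.

*Remark 4*: The sampling period comes from a compactness argument, and it may shrink from round to round. However, almost surely some round succeeds after finitely many samples. Any local controller that works from $\{|x|\le\kappa(r_0)\}$, including one with a fixed sampling period, can take over at that time.

*Remark 5*: Polynomial plants of given dimensions and degree form one analytic family, with their coefficients as parameters. There are countably many such families. A single random draw of thresholds is therefore almost surely generic for all of them at once, with $N$ depending on the family.

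## III. Limits of quantized control

This section shows that Theorem 1 becomes false if analyticity, genericity or randomization is removed.

### A. Preliminaries

We use the following classical results.

*Lemma 5*:

1). [18] A compact real-analytic manifold embeds analytically in a Euclidean space.

2). [19] A closed analytic submanifold of $\mathbb R^k$ is the zero set of an analytic function on $\mathbb R^k$. Every analytic function on the submanifold extends analytically to $\mathbb R^k$.

3). [20], [21] Let $D\subset\mathbb R^k$ be open, and let $H$ be a closed analytic submanifold of $D$, possibly empty. Let $\phi_0$ be smooth on $D$ with analytic restriction to $H$. For every positive continuous function $e$ on $D$ there is an analytic $\phi$ on $D$ with $\phi=\phi_0$ on $H$ and $|\phi-\phi_0|+\|\nabla(\phi-\phi_0)\|<e$. In particular, continuous functions on $D$ can be approximated uniformly by analytic ones.

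4). [22] Let $A$ be a hyperbolic automorphism of the two-torus, and let $U_0,U_1$ be closed discs in it. There is a positive integer $Q$ such that every binary sequence $(j_l)_{l\ge0}$ is realized by a point $y$ with $A^{lQ}y\in U_{j_l}$ for all $l$.

### B. Main results

***Theorem 2***:

1). There is a $C^\infty$ plant with $n=3$ and $p=0$, globally asymptotically stabilized by a linear feedback, with the following property. For every quantizer satisfying Assumption 3 and every controller, there is an initial state from which, with probability at least $1/2$, the closed loop has no bounded solution on $[0,\infty)$.

2). There is a plant with $n=6$ and $p=1$, satisfying Assumptions 1 and 2, on which every controller using the uniform quantizer $C_i=\mathbb Z+\frac12$ fails in the same sense for some $x(0)$ and $\theta$.

3). There is a plant with $p=0$, satisfying Assumptions 1 and 2, with the following property. Suppose no threshold is within $1/3$ of an integer. For every deterministic controller and every integer $k\ge1$, some initial state gives $x_1(t)>k$ for as long as the closed loop is defined.

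The quantizers in 3) include the perturbed uniform quantizers with $l_0=1$ and $\lambda<1/6$.

*Proof of 1)*: Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi=1-S(x_1-2)S(3-x_3)$ and consider

$$\begin{aligned}\dot x_1&=(1-2\chi)x_1,\qquad \dot x_2=-\chi x_2,\\ \dot x_3&=-x_3+S(x_1-1)\big[1+3S\big(1-x_1^2(u-x_2)^2\big)\big].\end{aligned} \tag{16}$$

Take $u=x_2$. While $x_1\ge2$ we have $\dot x_3=4-x_3$, which eventually forces $\chi=1$. Thus $x_1$ enters $(-\infty,2]$, after which all coordinates converge to zero. Near the origin $\dot x=-x$. The closed loop is globally asymptotically stable.

Now fix a quantizer. Choose a nontrivial interval $J$ inside one cell of $x_2$, and $b\in(0,1]$ such that $[1,1+b)$ lies in one cell of $x_3$. Start from $(X,\xi,1)$, with $X\ge3$ and $\xi\in J$.

Fix the seed. Let $u^*$ be the input generated from the samples of the curve $(Xe^t,\xi,1)$, extended by zero if the sampling times accumulate. It does not depend on $\xi$. Under $u^*$, as long as $x_3<1+b$, we have $x_1=Xe^t$, $x_2=\xi$ and

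$$0\le x_3-1\le I(\xi):=3\int_0^\infty S\big(1-X^2e^{2t}(u^*(t)-\xi)^2\big)\,dt.$$

If $I(\xi)<b$, this trajectory reproduces the assumed samples. It is then the closed-loop trajectory, and the controller fails.

At time $t$ the integrand is supported on a $\xi$-interval of length $2e^{-t}/X$. Hence $\int_JI(\xi)\,d\xi\le6/X$, and $\{I\ge b\}$ has measure at most $6/(Xb)$. For large $X$ this is at most half the length of $J$. Fubini's theorem gives a $\xi$ for which failure has probability at least $1/2$. ∎

*Proof of 2)*: We construct a sequence of irreversible choices whose correct answers the uniform quantizer does not reveal in advance.

Step 1: Consider

$$\dot w_1=1+w_2,\qquad \dot w_2=u_1,\qquad \dot w_3=u_2. \tag{17}$$

For $k\ge1$ and $1\le j\le4^k$, define the *hole*

$$O_{kj}=(4k+1,4k+2)\times\{0\}\times(j,j+1).$$

Remove from $\mathbb R^3$ all points of the plane $w_2=0$ outside the holes. Also remove the *dividers* $[4k,4k+3]\times[0,\infty)\times\mathbb Z$, $k\ge1$. Call the remaining open set $W$.

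Let $\Theta\subset\mathbb R$ be a Cantor set, identified homeomorphically with $\prod_{k\ge1}\{1,\dots,4^k\}$, and let $j_k(\theta)$ be the digits of $\theta$. The set $\{j_k\ne j\}$ is open and closed in $\Theta$. It therefore equals $\Theta\cap I_{kj}$, where $I_{kj}$ is a finite union of disjoint compact intervals with endpoints outside $\Theta$. We shall close the hole $O_{kj}$ when $\theta\in I_{kj}$.

For $w_2\ne0$ put

$$g(w)=\sin^2(\pi w_1)\sin^2(\pi w_3)/w_2^2.$$

Let $\Lambda_{kj}$ consist of $O_{kj}$ and the points with $(w_1,0,w_3)\in O_{kj}$ and $g\ge1/4$. These sets are disjoint, closed in $W$ and locally finite. Define

$$\Sigma=\bigcup_{k,j}\Lambda_{kj}\times\partial I_{kj},\qquad D=(W\times\mathbb R)\setminus\Big(\Sigma\cup\bigcup_{k,j}O_{kj}\times I_{kj}\Big).$$

The set $D$ is open. For $\theta\in\Theta$, its fiber is $W$ with every hole removed except the holes $O_{k,j_k(\theta)}$.

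Step 2: We define three analytic functions by Lemma 5. Let $\rho$ be a proper analytic function on $W$. Let $\psi$ be analytic on $D$ and within $1/4$ of

$$\operatorname{dist}(\theta,\Theta)/\operatorname{dist}((w,\theta),\Sigma).$$

Then $\psi\to\infty$ at $\Sigma$, while $|\psi|<1/2$ for $\theta\in\Theta$.

Let $\omega$ be smooth and nondecreasing, zero below $0.3$ and equal to the identity above $0.4$. Set $\phi_0=\omega(g)$ on each $D\cap(\Lambda_{kj}\times I_{kj})$, and $\phi_0=0$ elsewhere in $D$. This function is smooth. The set $H=\phi_0^{-1}(\mathbb Z+\frac12)$ is a closed analytic hypersurface of $D$ on which $\partial\phi_0/\partial w_2\ne0$. Lemma 5 gives an analytic $\phi$ with

$$|\phi-\phi_0|\le\tfrac12\operatorname{dist}(\phi_0,\mathbb Z+\tfrac12). \tag{18}$$

Indeed, near $H$ this follows from equality on $H$, closeness of derivatives and integration in $w_2$. Away from $H$ it follows from closeness of values. A locally finite cover supplies the tolerance function. By (18), $\phi$ and $\phi_0$ always lie in the same cell.

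Step 3: The graph

$$G=\{(w,\rho,\phi,\psi,\theta):(w,\theta)\in D\}\subset\mathbb R^7$$

is closed. This is because $\rho$ diverges at $\partial W$, $\psi$ diverges at $\Sigma$, and $\phi$ diverges at each $O_{kj}\times\operatorname{int}I_{kj}$.

Lift (17) to $G$ with $\theta$ constant. Extend the six state components of its three vector fields analytically to $\mathbb R^7$. Add the term $\Psi(x,\theta)\tilde u$, where $\tilde u\in\mathbb R^6$ is a further input and $\Psi$ is analytic with zero set $G$. This defines an analytic plant for which $G$ is invariant under all inputs.

We verify the condition of Remark 1. For fixed $\theta$, the fiber of $G$ has codimension three in $\mathbb R^6$. Its complement is connected and dense, and the plant is fully actuated there. Any state in the complement can thus be brought into the unit box and held.

On $G$, a state with $w_2>0$ can move forward and adjust $w_3$ in a gap $4k-1<w_1<4k$. It can then descend through $O_{k,j_k(\theta)}$. A state already in an open hole can descend at once. Within $w_2<0$, system (17) can reach the equilibrium $(0,-1,0)$, whose lifts are bounded over $\theta\in\Theta$. Hence Assumption 2 holds.

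Step 4: Start on $G$ with $w=(0,1,\frac12)$, and draw the digits of $\theta$ independently and uniformly. While $w_2>0$, we have $\dot w_1>1$.

The samples of $w$ and $\rho$ depend only on $w$, and the sample of $\psi$ is constant. By (18), when $w_1\le4k$ the sample of $\phi$ depends only on $w$ and $j_1,\dots,j_{k-1}$. These digits and the seed therefore determine whether the trajectory reaches $w_1=4k$ with $w_2>0$ throughout. They also determine the integer part of $w_3$ on arrival.

The dividers preserve that integer part while $4k\le w_1\le4k+3$ and $w_2>0$. A first descent at stage $k$ requires it to equal $j_k$, which has probability at most $4^{-k}$.

With probability at least $1-\sum_k4^{-k}=2/3$, there is no descent. Then $\dot w_1>1$ for as long as the closed loop is defined. Fubini's theorem gives the required $\theta$. ∎

*Proof of 3)*: Take $A$, disjoint discs $U_0,U_1$ and $Q$ as in Lemma 5. Let $Y$ be the mapping torus of $A$, with the suspension flow of return time one. Embed $Y$ analytically, with codimension at least two, in a Euclidean box $\{|y|<1/3\}$. Extend its vector field to an analytic field $F$, and let $\Psi$ be analytic with zero set $Y$.

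The sets swept out from $U_0$ and $U_1$ during time $[0,\frac12]$ are disjoint and compact. Choose an analytic function $\vartheta$ within $0.1$ of $0$ on the first and within $0.1$ of $\pi$ on the second. Put $\beta=1/(5Q)$, and define $\mu\in(0,\frac14)$ by $4\sin^2(\pi\mu)=\beta$. Consider

$$\begin{aligned}\dot x_1&=\mu\tanh(x_1)\big[e-\beta-4\sin^2(\pi x_1)\big],\qquad e=1+\cos(u_1-\vartheta(y)),\\ \dot y&=F(y)+\Psi(y)\tilde u.\end{aligned} \tag{19}$$

The choice $u_1=\vartheta(y)+\pi$ gives $x_1\to0$. The compact set $Y$ is invariant, and $y$ is fully actuated on its connected complement. By Remark 1, Assumption 2 holds.

All states with $k<x_1<k+\frac14$ and $y\in Y$ give the same sample. Let $u^*$ be the response of the deterministic controller to this constant record, extended by zero if necessary. Since $\cos u+\cos(u-\pi)=0$, for each $l\ge0$ there is $j_l\in\{0,1\}$ with

$$\int_{lQ}^{lQ+1/2}\big[1+\cos(u_1^*-j_l\pi)\big]dt\ge\tfrac12.$$

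Choose $y(0)\in Y$ realizing this sequence. Under $u^*$, the integral of $e$ over each block $[lQ,(l+1)Q]$ is at least $0.45>2\beta Q$. Every interval consists of whole blocks and at most two partial blocks, and $e\ge0$. Hence

$$\int_t^{t'}(e-2\beta)\ge-4\beta Q=-\tfrac45\qquad(0\le t\le t'). \tag{20}$$

Let $x_1(0)=k+\mu$. The solution cannot reach $k+\frac14$, where $\dot x_1<0$. If it reached $k$, there would be an interval on which it descends from $k+\mu$ to $k$ while remaining between these values.

On that interval $V=\log\sinh x_1$ decreases by at least $\mu$, because $dV/dx_1\ge1$. But $\dot V\ge\mu(e-2\beta)$ there, so (20) limits the decrease to $4\mu/5$. This contradiction shows that $k<x_1<k+\frac14$ for all time. The samples are thus constant, and $u^*$ is the closed-loop input. ∎

## IV. Conclusion

For disturbance-free analytic plants with parameters in a known compact set, almost every fixed quantizer of unbounded range preserves global ultimate boundedness, provided that the controller may randomize and choose its sampling periods. The reason is that $2(n+p)+1$ crossings of generic thresholds, under suitable inputs, determine the future response of the coordinate that made them. The result fails for smooth plants, for equally spaced thresholds and for deterministic controllers. Quantitative sampling periods and tolerance of persistent disturbances remain open.
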